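# Two Controls versus Three: Reducibility of the Adjoint State in Optimal Control of a Nonsmooth Semilinear Elliptic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A tracking problem for $-\Delta y+\max\{0,y\}=\mathcal B\mu$ with $p$ scalar controls is studied on a bounded domain in $\mathbb R^d$. We ask whether the adjoint states for controls in a box can be approximated in $H_0^1$ by $\ell$-dimensional spaces faster than at the rate $\ell^{-1/d}$ of linear finite elements. For $p=2$, the rate $\ell^{-1/d-1/2}$ always holds, and its exponent is optimal. For $p\ge3$ and every bounded, uniformly positive desired state, we construct a $C^\infty$ control operator for which $\ell^{-1/d}$ cannot be improved, even with $2^\ell$ local spaces. This obstruction already occurs among the adjoint states of the unique global minimizers as the Tikhonov parameter varies, and it persists under small $L^\infty$-perturbations of the desired state. In the mean square over the box, a faster rate holds for every $p$.

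**Keywords:** Nonsmooth optimization, adjoint equation, reduced basis method, Kolmogorov width, regularization path.

## 1 Introduction

The subject of this paper is the optimal control problem

$$\min_{(y,\mu)\in V\times\mathbb R^p}\ \frac12\|y-y^d\|_{L^2}^2+\frac\sigma2\|\mu\|_{\mathsf A}^2\quad\text{s.t.}\quad-\Delta y+y^+=\mathcal B\mu\ \text{ in }V',\tag{P}$$

where $V:=H_0^1(\Omega)$ carries the $H^1$-norm and $y^+:=\max\{0,y\}$. The following assumption is in force throughout.

**Assumption 1.1.**
1) $\Omega\subset\mathbb R^d$, $d\ge1$, is open, bounded and connected,
2) $y^d\in L^2(\Omega)$ and $\sigma>0$,
3) $\|\mu\|_{\mathsf A}^2=\mu^T\mathsf A\mu$ with $\mathsf A\in\mathbb R^{p\times p}$ symmetric and positive definite,
4) $\mathcal B\mu=\sum_{i=1}^p\mu_ib_i$ with $b_i\in L^2(\Omega)$,
5) $\mathcal P=[-R,R]^p$, $R>0$, is the parameter set on which reduced spaces are trained.

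We call $\mathcal B$ *smooth* if all $b_i$ lie in $C^\infty(\overline\Omega)$, and we write $\mathcal Y_+$ for the set of functions in $L^\infty(\Omega)$ with positive essential infimum.

Bernreuther, Müller and Volkwein [1] apply the reduced basis (RB) method to the stationarity system

$$-\Delta y+y^+=\mathcal B\mu,\qquad-\Delta q+\mathbb 1_{\{y>0\}}q=y-y^d,\qquad\mathcal B^*q+\sigma\mathsf A\mu=0.\tag{1}$$

The first two equations define the state $y(\mu)$ and the adjoint state $q(\mu)$. For the state, Lipschitz continuity gives an a-priori rate [1, Theorem 2.7]. There is no counterpart for the adjoint state, whose coefficient may jump as $\mu$ varies. Nevertheless, the offline phase [1, Algorithm 2] has to approximate

$$\mathcal M:=\{q(\mu)\mid\mu\in\mathcal P\}.$$

Our goal is to decide whether this set is reducible at all. For $\mathcal K\subset V$, let

$$d_\ell(\mathcal K,N):=\inf_{W_1,\dots,W_N}\ \sup_{v\in\mathcal K}\ \min_j\ \operatorname{dist}_V(v,W_j),\qquad d_\ell(\mathcal K):=d_\ell(\mathcal K,1),$$

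where the $W_j\subset V$ are subspaces of dimension at most $\ell$. The Kolmogorov width $d_\ell(\mathcal K)$ limits the accuracy of a single reduced basis, and Temlyakov's width $d_\ell(\mathcal K,N)$ [15] limits that of $N$ local bases. The bound $d_\ell(\mathcal M)\le C\ell^{-1/d}$ holds without any use of the parametric structure. On $H^2$-regular domains it is the rate of piecewise linear finite elements (FE). Whether it can always be improved depends on the number of controls:

- For $p=2$, we have $d_\ell(\mathcal M)\le C\ell^{-1/d-1/2}$. For every $y^d\in\mathcal Y_+$, some smooth $\mathcal B$ attains this up to a logarithmic factor.
- For $p\ge3$ and $y^d\in\mathcal Y_+$, some smooth $\mathcal B$ gives $d_\ell(\mathcal M,2^\ell)\ge c\ell^{-1/d}$ for all $\ell$. It suffices to consider adjoint states of global minimizers of (P) for varying $\sigma$, the situation in which [1, Section 3.2] suggests reusing a basis.
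- For every $p\ge2$, the root mean square error over $\mathcal P$ can be made of order $\ell^{-1/d-1/(2p-2)}$.

For holomorphic solution maps, upper bounds for widths are available [7, 11]. Slow decay is known for transport problems [13] and for Heaviside ridge functions [14]. Those families are Hölder continuous in finitely many parameters, so that $2^\ell$ local spaces approximate them exponentially well. In our example, the optimal controls form a Lipschitz curve, while their adjoint states accumulate on an infinite-dimensional set.

The closest analytical result is due to Christof, Clason, Meyer and Walther [4, Theorem 3.16]. They characterize the limits of derivatives of the solution operator when the control may be perturbed in all of $L^2(\Omega)$. We show that, at a suitable control, three fixed smooth functions already generate every limit coefficient. We also use pointwise concavity of the solution operator. Such convexity properties are classical for obstacle-type problems, as is their use in obtaining convex control problems; see Mignot [12] and Christof and Wachsmuth [6]. The necessity of (1) shown in [5] relies on ample controls, cf. [2], so we verify (1) directly where it is needed.

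Section 2 collects properties of the state and adjoint equations. Section 3 treats two controls and the mean square error, and Section 4 treats three or more controls. Section 5 concludes the paper. The constants $c,C>0$ may depend on the data, but not on $\ell$ or other running indices.

## 2 The State and the Adjoint Equation

Let $\mathcal S\colon V'\to V$ be the solution operator of $-\Delta y+y^+=u$, see [4, Proposition 2.1]. Thus $y(\mu)=\mathcal S(\mathcal B\mu)$. We set $\chi(\mu):=\mathbb 1_{\{y(\mu)>0\}}$ and

$$\Theta:=\{\chi\in L^\infty(\Omega)\mid0\le\chi\le1\},\qquad\Theta(y):=\{\chi\in\Theta\mid\chi y=y^+\}.$$

In the weak-$*$ topology, $\Theta$ is compact and metrizable, and the indicator functions are dense in it.

For $\chi\in\Theta$, let $G_\chi:=(-\Delta+\chi)^{-1}\colon V'\to V$. These operators are self-adjoint on $L^2(\Omega)$ and satisfy, uniformly in $\chi$,

$$\|G_\chi g\|_V\le C\|g\|_{V'},\qquad\|\Delta G_\chi g\|_{L^2}\le C\|g\|_{L^2}.$$

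The maximum principle and the weak Harnack inequality [9, Chapter 8] give the following facts. The function $G_01$ is bounded. If $0\le g\in L^2(\Omega)$ is nonzero, then $G_1g\le G_\chi g\le G_0g$, and $G_1g$ has a positive essential infimum on compact subsets of $\Omega$.

**Lemma 2.1.**
1) *$\mathcal S$ is positively homogeneous, and $\mathcal S(u)-\mathcal S(\tilde u)=G_\chi(u-\tilde u)$ for some $\chi\in\Theta$ depending on $u,\tilde u$.*
2) *$y(\mu)\le G_\chi\mathcal B\mu$ for all $\chi\in\Theta$, with equality if $\chi\in\Theta(y(\mu))$.*
3) *The states have representatives such that $\mu\mapsto y(\mu)(x)$ is concave on $\mathbb R^p$ for a.e. $x$.*
4) *Let $\chi_n\overset*\rightharpoonup\chi$ in $\Theta$. If $g_n\to g$ in $V'$, then $G_{\chi_n}g_n\to G_\chi g$ in $V$. If $\chi_n\in\Theta(y_n)$ and $y_n\to y$ in $L^2(\Omega)$, then $\chi\in\Theta(y)$.*

*Proof.* 1) Homogeneity is clear. For $\chi$, take the difference quotient of $t\mapsto t^+$ between the two states.

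2) This follows from $G_\chi\mathcal B\mu-y(\mu)=G_\chi(y(\mu)^+-\chi y(\mu))$.

3) Part 2) with $\chi=\chi((\mu+\nu)/2)$ gives midpoint concavity a.e. With $b:=(\sum_ib_i^2)^{1/2}$, Part 1) gives $|y(\mu)-y(\nu)|\le|\mu-\nu|\,G_0b$ a.e. Outside one null set, both inequalities hold for all rational parameters. Continuous extension in $\mu$ yields the representatives.

4) We have $G_{\chi_n}g-G_\chi g=G_{\chi_n}((\chi-\chi_n)G_\chi g)$. The argument on the right tends to zero weakly in $L^2(\Omega)$, hence strongly in $V'$. For the last claim, pass to the weak limit in $\chi_ny_n=y_n^+$. □

Let $X_n$ be the span of the first $n$ Dirichlet eigenfunctions of $-\Delta$. The $n$-th eigenvalue is at least $cn^{2/d}$, so

$$\operatorname{dist}_V(v,X_n)\le Cn^{-1/d}\|\Delta v\|_{L^2}.\tag{2}$$

In particular, $d_\ell(\mathcal M)\le C\ell^{-1/d}$. To improve on this, note that

$$|q(\mu)|\le w:=G_0\big(|y^d|+R\sqrt p\,G_0b\big)\in L^2(\Omega)\quad\text{for }\mu\in\mathcal P,$$

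and define

$$\delta(\nu,\tilde\nu)^2:=|\nu-\tilde\nu|^2+\int_\Omega|\chi(\nu)-\chi(\tilde\nu)|\,w^2\,\mathrm dx.$$

**Lemma 2.2.** *For every nonempty $\mathcal N\subset\partial\mathcal P$ with at most $n$ points, there is a space $W\ni q(0)$ with $\dim W\le3n+1$ and*

$$\operatorname{dist}_V(q(r\nu),W)\le Cn^{-1/d}\min_{\tilde\nu\in\mathcal N}\delta(\nu,\tilde\nu)\quad\text{for all }\nu\in\partial\mathcal P,\ 0<r\le1.$$

*Proof.* Add $q(0)$ and the functions $q(\tilde\nu)$, $q(\tilde\nu/2)$, $\tilde\nu\in\mathcal N$, to $X_n$. By homogeneity, $q(r\tilde\nu)$ is affine in $r>0$, so it lies in the resulting space. Now apply (2) to

$$q(r\nu)-q(r\tilde\nu)=G_{\chi(\nu)}\big(y(r\nu)-y(r\tilde\nu)-(\chi(\nu)-\chi(\tilde\nu))\,q(r\tilde\nu)\big).\qquad\square$$

For $p=1$, the same argument shows that $\mathcal M$ spans a space of dimension at most five.

## 3 Rates beyond Finite Elements

### 3.1 Two Controls

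By concavity, a point of $\Omega$ enters and leaves the positivity set at most once while $\mu$ moves along a segment. For $p=2$, the boundary of $\mathcal P$ consists of four segments.

**Theorem 3.1.** *If $p=2$, then $d_\ell(\mathcal M)\le C\ell^{-1/d-1/2}$ for all $\ell\ge1$.*

*Proof.* Identify an edge of $\mathcal P$ with $[-R,R]$. For a.e. $x$, the parameters $\nu$ on this edge with $y(\nu)(x)>0$ form an interval. Its endpoints $\alpha(x)\le\beta(x)$ are measurable in $x$, where we set both to $-R$ if the interval is empty. Define the finite measure

$$\lambda(J):=|J|+\int_\Omega\big(\mathbb 1_J(\alpha(x))+\mathbb 1_J(\beta(x))\big)w(x)^2\,\mathrm dx.$$

Cutting at its quantiles, we obtain at most $n+1$ points, including $\pm R$, such that each open interval $J$ between consecutive points has $\lambda(J)\le C/n$. If $\nu,\tilde\nu\in J$ and $\chi(\nu)(x)\ne\chi(\tilde\nu)(x)$, then $\alpha(x)\in J$ or $\beta(x)\in J$. Hence $\delta(\nu,\tilde\nu)^2\le C/n$. Apply Lemma 2.2 to the cutting points and the interval midpoints of all four edges. □

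For the lower bounds, a *bump* on an open ball $D=B_r(x_0)$ with $\overline D\subset\Omega$ is a positive multiple of $\exp(-1/(1-|x-x_0|^2/r^2))$, extended by zero. It is smooth on $\mathbb R^d$, and it is positive and real analytic in $D$.

**Proposition 3.2.** *Let $p=2$ and $y^d\in\mathcal Y_+$, and let $(m_\ell)$ be positive, nonincreasing and summable. Then there is a smooth $\mathcal B$ with $d_\ell(\mathcal M)\ge c\,m_\ell^{1/d+1/2}$ for all $\ell\ge1$.*

The choice $m_\ell=1/(\ell\log^2(\ell+1))$ shows that the exponent in Theorem 3.1 is optimal.

*Proof.* By scaling $\mathcal B$, we may assume $R=1$. Fix a closed cube $K\subset\Omega$. Dyadic subcubes of nonincreasing size and total volume less than $|K|$ can be placed in $K$ one after another without overlap. Hence $K$ contains balls $D_i$ with disjoint closures and nonincreasing radii $r_i$ such that $r_i^d\ge c\,m_{\lceil i/3\rceil}$.

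Fix $\varepsilon_0\in(0,1]$ with $\varepsilon_0G_01\le y^d/2$. Choose bumps $\phi_i$ on $D_i$ and numbers $\varepsilon_i>0$, in the order $\phi_1,\varepsilon_1,\phi_2,\dots$, such that

$$\|\phi_i\|_{C^i}\le2^{-i},\qquad\phi_i<\varepsilon_{i-1}G_11,\qquad\varepsilon_i\le\min\{\varepsilon_{i-1},|D_{i+1}|\},$$

$$|\{0<\phi_1+\dots+\phi_i<\varepsilon_iG_01\}|\le|D_{i+1}|^2.$$

Set $\phi:=\sum_i\phi_i$, $b_1:=\Delta\phi$ and $b_2:=1$. Write $y^i,\chi^i,q^i$ for the quantities at $\mu=(1,\varepsilon_i)$. Since $y(1,0)=-\phi$, Lemma 2.1-1) gives

$$\varepsilon_iG_11\le y^i+\phi\le\varepsilon_iG_01.$$

Thus $\chi^i$ equals the indicator function of $\Omega\setminus(D_1\cup\dots\cup D_i)$ outside a set of measure at most $|D_{i+1}|^2$. Moreover, $|q^i|\le C$ in $\Omega$ and $q^i\le-c$ in $K$.

For $i\ge2$, put $z^i:=|D_i|^{-1/2}(q^i-q^{i-1})$ and $g^i:=|D_i|^{-1/2}\mathbb 1_{D_i}q^{i-1}$. Then, in $L^2(\Omega)$,

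$$(-\Delta+\chi^i)z^i=|D_i|^{-1/2}\big(y^i-y^{i-1}+(\chi^{i-1}-\chi^i)q^{i-1}\big)=g^i+O(|D_i|^{1/2}).$$

The $g^i$ are bounded and orthogonal in $L^2(\Omega)$, so they tend to zero in $V'$. Therefore $z^i\to0$ in $V$ and $\|\Delta z^i+g^i\|_{L^2}\to0$.

Let $\varphi_j$ be the $L^2$-normalized bump on $D_j$, and define $T\colon V\to\mathbb R^{2\ell}$ by $Tv:=(\langle-\Delta v,\varphi_j\rangle)_{\ell<j\le3\ell}$. Since the supports are disjoint, $\|T\|\le C/r_{3\ell}$. By Bessel's inequality,

$$Tz^i=-\gamma_ie_i+o(1)\quad\text{with }\gamma_i\ge c,$$

uniformly for $\ell<i\le3\ell$ as $\ell\to\infty$.

If $\dim W\le\ell$, the squared distances of the $2\ell$ unit vectors $e_i$ from $TW$ sum to at least $\ell$. For large $\ell$, some $i$ therefore satisfies $\operatorname{dist}_V(z^i,W)\ge cr_{3\ell}$. Then $q^i$ or $q^{i-1}$ has distance at least $cr_{3\ell}^{1+d/2}$ from $W$. Small $\ell$ are covered by the monotonicity of $d_\ell$. □

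### 3.2 Approximation in the Mean

For more controls, the argument along segments remains valid on average.

**Proposition 3.3.** *Let $p\ge2$. For every $\ell\ge1$, there is a space $W$ with $\dim W\le\ell$ and*

$$\Big(\int_{\mathcal P}\operatorname{dist}_V(q(\mu),W)^2\,\mathrm d\mu\Big)^{1/2}\le C\ell^{-1/d-1/(2p-2)}.$$

*Proof.* Divide each facet of $\mathcal P$ into $n^{p-1}$ equal cubes $Q$. For every convex set $K\subset\mathbb R^p$,

$$\sum_Q\frac1{|Q|}\int_Q\int_Q|\mathbb 1_K(\nu)-\mathbb 1_K(\tilde\nu)|\,\mathrm d\nu\,\mathrm d\tilde\nu\le\frac Cn.$$

Indeed, pass from $\nu$ to $\tilde\nu$ one coordinate at a time. On each axis-parallel line in a facet, $\mathbb 1_K$ is nonconstant on at most two of the $n$ open segments.

Take $K=\{\mu\mid y(\mu)(x)>0\}$, multiply by $w(x)^2$ and integrate over $\Omega$. Choosing in each cube a point $\tilde\nu_Q$ that is no worse than the average gives $\sum_Q\int_Q\delta(\nu,\tilde\nu_Q)^2\,\mathrm d\nu\le C/n$. Apply Lemma 2.2 to these $2pn^{p-1}$ points and integrate along rays. □

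**Remark 3.4.** Weak greedy selection based on the projection error preserves algebraic rates of widths [3], so the rate in Theorem 3.1 is attained by spaces of snapshots. We make no such claim for the Galerkin adjoint of [1], in which the indicator function is computed from a reduced state.

## 4 Three or More Controls

### 4.1 Prescribing the Positivity Set

If the state were linear in $\mu$, its positivity sets would form a Vapnik–Chervonenkis class, and their indicator functions would be relatively compact in $L^1(\Omega)$ [8]. We use the max term to destroy this compactness. Two controls switch on small bumps one after another. Through the max term, each new group of bumps acts as a source that almost cancels the third control, and the remainder has a prescribed sign pattern.

A *bump sum* is a finite sum of bumps on balls with disjoint closures. For measurable $F\subset\Omega$, set

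$$\operatorname{mis}(y,F):=|F\cap\{y\le0\}|+|\{y\ge0\}\setminus F|.$$

This quantity bounds $\|\mathbb 1_{\{y>0\}}-\mathbb 1_F\|_{L^1}$ and depends only on the sign of $y$. By Fatou's lemma, it is upper semicontinuous in $y$ with respect to convergence in measure.

**Lemma 4.1.** *Let $y^0$ be a finite linear combination, with nonzero coefficients, of bumps on balls with disjoint closures. Put $Z:=\Omega\setminus\operatorname{supp}y^0$ and $u:=-\Delta y^0+(y^0)^+$. Let $E\subset\Omega$ be measurable, $F:=\{y^0>0\}\cup(E\cap Z)$ and $\eta>0$. Then there is a bump sum $\phi\ne0$ with $\operatorname{supp}\phi\subset Z$ and $|\operatorname{supp}\phi|<\eta$ such that*

$$\operatorname{mis}\big(\mathcal S(u+a(1-\Delta\phi)),F\big)<\eta\quad\text{for all sufficiently small }a>0.$$

*Proof.* Put $\theta:=\mathbb 1_{\{y^0>0\}}$ and $\mathcal L(v):=-\Delta v+\theta v+\mathbb 1_Zv^+$. This operator is strongly monotone from $V$ to $V'$. By [4, Theorem 2.2],

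$$a^{-1}\big(\mathcal S(u+ah)-y^0\big)\to\mathcal L^{-1}(h)\ \text{ in }V\text{ as }a\downarrow0,\qquad h\in L^2(\Omega).\tag{3}$$

*Step 1: A nonnegative source.* Approximating $\mathbb 1_{E\cap Z}-\mathbb 1_{Z\setminus E}$, we find $\psi\in C_c^\infty(Z)$ with $\operatorname{mis}(y^0+\psi,F)<\eta$. After multiplying $\psi$ by a small positive number, we also have $1+\Delta\psi-\psi^+\ge1/2$.

On each ball $D$ of $y^0$, let $z_D\in H_0^1(D)$ solve $-\Delta z_D+\theta z_D=1$. It is nonnegative and smooth on $\overline D$, so its outer normal derivative is nonpositive. Put $z:=\psi+\sum_Dz_D\in V$ and $f:=1-\mathcal L(z)$. Green's formula gives

$$\langle f,\varphi\rangle=\int_Z(1+\Delta\psi-\psi^+)\varphi\,\mathrm dx+\sum_D\int_{\partial D}|\partial_nz_D|\,\varphi\,\mathrm ds,\qquad\varphi\in V.$$

Hence $f\ne0$. If $\varphi\ge0$ a.e. in $Z$, its traces on the spheres are nonnegative, and so $\langle f,\varphi\rangle\ge0$. By the Hahn–Banach theorem, $f$ belongs to the $V'$-closure of the cone $\{g\in C_c(Z)\mid g\ge0\}$.

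*Step 2: Concentration on small balls.* Take $g$ in this cone and $0<\kappa<1/2$. In each cube of a grid of small width $\rho$ on which $g$ has positive integral, replace $g$ by the bump with the same integral on the concentric ball of radius $\kappa\rho$. The resulting bump sums have supports in $Z$ of measure at most $C\kappa^d$, with $C$ depending only on $\Omega$. As $\rho\to0$, they stay bounded and converge to $g$ weakly in $L^2(\Omega)$, hence strongly in $V'$. A diagonal choice gives bump sums $\phi^n$ with

$$\phi^n\to f\text{ in }V',\qquad\omega_n:=\operatorname{supp}\phi^n\subset Z,\qquad|\omega_n|\to0.$$

*Step 3: The sign of the state.* Let $v_n:=\mathcal L^{-1}(1-\Delta\phi^n)$. Then

$$\mathcal L(z+\phi^n)-\mathcal L(v_n)=(\phi^n-f)+\big[(z+\phi^n)^+-z^+-\phi^n\big].$$

The modulus of the bracket is at most $|z|\mathbb 1_{\omega_n}$, so the right-hand side tends to zero in $V'$. Strong monotonicity gives $v_n-z-\phi^n\to0$ in $V$. Thus $\mathbb 1_Zv_n\to\psi$ in measure.

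Fix $n$ with $\phi:=\phi^n\ne0$, $|\omega_n|<\eta$ and $\operatorname{mis}(y^0+\mathbb 1_Zv_n,F)<\eta$. The state $y^a:=\mathcal S(u+a(1-\Delta\phi))$ has the same sign as $\mathbb 1_{\Omega\setminus Z}y^a+\mathbb 1_Zy^a/a$. By (3), this function tends to $y^0+\mathbb 1_Zv_n$ in $L^2(\Omega)$, which proves the claim. □

From now on, let $\tau_k:=2^{-k}$ and $t_k:=\frac32\tau_k$. Then $t_k>\tau_j$ for $j\ge k$, and $t_k<\tau_j$ for $j<k$.

**Proposition 4.2.** *Let $\phi_0$ be a bump on a ball $D_0$, and let $\eta>0$. There are nonzero bump sums $\phi_k$, $k\ge1$, and positive numbers $\varepsilon_k\to0$ with the following properties.*

1) *The supports of $\phi_0,\phi_1,\dots$ are disjoint, and the series*
$$y_1:=\phi_0-\sum_{k\ge1}\tau_k\phi_k,\qquad y_2:=\sum_{k\ge1}\phi_k$$
*converge in every $C^m(\overline\Omega)$. Moreover, $\|y_2\|_{L^2}\le\eta$, and $Z:=\{y_1=0\}$ has positive measure.*

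2) *For $b_1:=-\Delta y_1+\phi_0$, $b_2:=-\Delta y_2$ and $b_3:=1$, every element of $\Theta(y_1)$ is a weak-$*$ accumulation point of the sequence $\chi(1,t_k,\varepsilon_k)$.*

*Proof.* Choose sets $E_k$ whose indicator functions accumulate at every element of $\Theta$. Let $\mathcal B_k$ be the control operator obtained by truncating both series after the $k$-th term.

Suppose that $\phi_1,\dots,\phi_{k-1}$ and radii $\rho_1,\dots,\rho_{k-1}>0$ have been chosen. Put

$$y^0:=\phi_0+\sum_{1\le j<k}(t_k-\tau_j)\phi_j,\qquad Z_k:=\Omega\setminus\operatorname{supp}y^0,\qquad F_k:=D_0\cup(E_k\cap Z_k).$$

Since $(y^0)^+=\phi_0$, the corresponding control is $u=\mathcal B_{k-1}(1,t_k,0)$. Apply Lemma 4.1 with $E=E_k$ and tolerance $\eta_k:=2^{-k-1}|\Omega\setminus D_0|$, and set

$$\varepsilon_k:=a,\qquad\phi_k:=a\phi/(t_k-\tau_k).$$

Here $a\le2^{-k}$ is taken so small that the conclusion of the lemma holds and

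$$\|\phi_k\|_{C^k}\le2^{-k},\qquad\|\phi_k\|_{L^2}\le2^{-k}\eta,\qquad\|\Delta\phi_k\|_{L^2}\le2^{-k}\rho_j\quad(1\le j<k).$$

We have $\mathcal B_k(1,t_k,\varepsilon_k)=u+a(1-\Delta\phi)$. By upper semicontinuity, there is $\rho_k>0$ such that $\operatorname{mis}(\mathcal S(\tilde u),F_k)<\eta_k$ for all $\tilde u$ within $L^2$-distance $\rho_k$ of this control. This completes the induction, and Part 1) follows.

The later terms change the control at $(1,t_k,\varepsilon_k)$ by at most $\sum_{j>k}\|\Delta\phi_j\|_{L^2}<\rho_k$. Since also $\mathbb 1_{Z_k}\to\mathbb 1_Z$ in $L^1(\Omega)$, we obtain

$$\chi(1,t_k,\varepsilon_k)-\mathbb 1_{D_0}-\mathbb 1_Z\mathbb 1_{E_k}\to0\quad\text{in }L^1(\Omega).$$

As $\Theta(y_1)=\{\mathbb 1_{D_0}+\mathbb 1_Z\chi\mid\chi\in\Theta\}$, Part 2) follows. □

### 4.2 The Regularization Path

In view of Proposition 3.3, one might hope that optimal controls avoid the exceptional parameters just constructed. We show that they need not.

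We call $\chi$ a *multiplier* for $(\mu,\sigma)$ if

$$\chi\in\Theta(y(\mu)),\qquad\mathcal B^*G_\chi(y(\mu)-y^d)+\sigma\mathsf A\mu=0.\tag{4}$$

System (1) says that $\chi(\mu)$ is a multiplier. Fix an interval $I=[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$.

**Lemma 4.3.** *Suppose that $y(\mu)\le y^d$ whenever $\sigma_-\|\mu\|_{\mathsf A}^2\le\|y^d\|_{L^2}^2$. Then (P) has a unique globally optimal control $\bar\mu(\sigma)$ for each $\sigma\in I$. A control has a multiplier if and only if it equals $\bar\mu(\sigma)$, and $\bar\mu$ is Lipschitz continuous on $I$.*

*Proof.* For $\chi\in\Theta$, let $\mu_\chi$ solve $(\mathcal B^*G_\chi^2\mathcal B+\sigma\mathsf A)\mu_\chi=\mathcal B^*G_\chi y^d$. The set-valued map $\chi\mapsto\Theta(G_\chi\mathcal B\mu_\chi)$ on the compact convex set $\Theta$ has nonempty convex values. Its graph is closed by Lemma 2.1-4). The Kakutani–Glicksberg theorem [10] gives a fixed point $\chi$. Then $G_\chi\mathcal B\mu_\chi=y(\mu_\chi)$, and (4) holds.

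Now let $(\mu,\chi)$ be any solution of (4). Multiplication by $\mu$ gives

$$\sigma\|\mu\|_{\mathsf A}^2=\langle y^d-y(\mu),y(\mu)\rangle_{L^2}\le\|y^d\|_{L^2}^2,$$

so $y(\mu)-y^d\le0$. By Lemma 2.1-2), $y(\nu)-y(\mu)\le G_\chi\mathcal B(\nu-\mu)$ for all $\nu\in\mathbb R^p$. The reduced objective $J_\sigma$ therefore satisfies

$$\begin{aligned}J_\sigma(\nu)-J_\sigma(\mu)&\ge\langle y(\mu)-y^d,G_\chi\mathcal B(\nu-\mu)\rangle_{L^2}+\sigma\mu^T\mathsf A(\nu-\mu)+\tfrac\sigma2\|\nu-\mu\|_{\mathsf A}^2\\&=\tfrac\sigma2\|\nu-\mu\|_{\mathsf A}^2.\end{aligned}$$

Hence $\mu$ is the unique minimizer. Adding these inequalities for $\sigma,\tilde\sigma$ with minimizers $\mu,\tilde\mu$ yields $(\sigma+\tilde\sigma)\|\mu-\tilde\mu\|_{\mathsf A}\le|\sigma-\tilde\sigma|\,\|\mu+\tilde\mu\|_{\mathsf A}$. □

**Theorem 4.4.** *Let $p\ge3$, $\mathsf A$, $\mathcal P$, $I$ and $y_0^d\in\mathcal Y_+$ be given. There are a smooth $\mathcal B$ and an $L^\infty$-neighborhood of $y_0^d$ such that, for every $y^d$ in this neighborhood, Lemma 4.3 applies and there is a sequence $\sigma_k\to\sigma^*$ in $I$ with the following properties. Write $\mu^*:=\bar\mu(\sigma^*)$ and $y^*:=y(\mu^*)$.*

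1) *The controls $\bar\mu(\sigma_k)$ lie in $\mathcal P$, their states are nonzero a.e., and they satisfy (1) with $\sigma=\sigma_k$.*

2) *The accumulation points of $q(\bar\mu(\sigma_k))$ in $V$ are exactly the functions $G_\chi(y^*-y^d)$, where $\chi$ ranges over all multipliers for $(\mu^*,\sigma^*)$.*

3) *We have $y^d-y^*\in\mathcal Y_+$, the set $Z=\{y^*=0\}$ has positive measure, and $\mathbb 1_{\{y^*>0\}}+\vartheta\mathbb 1_Z$ is a multiplier for $(\mu^*,\sigma^*)$ for some $\vartheta\in(0,1)$.*

*Proof.* It suffices to treat $p=3$ with a matrix of our choice, replacing the inclusion in $\mathcal P$ by the requirement that $\|\mu^*\|_{\mathsf A}$ be below a prescribed positive bound. Indeed, further controls can be appended with $b_i=0$ and an identity block in the matrix. A linear change of variables then produces the given matrix and preserves states, multipliers and the weighted norm. If this norm is small, $\mu^*$ lies in the interior of $\mathcal P$, and we discard finitely many $k$.

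*Step 1: The data.* Take $\mathcal B$ from Proposition 4.2, with $\eta$ so small that $\langle y_0^d,y_1\rangle_{L^2}>0$. By construction,

$$y(\mu_1,\mu_2,0)=\mu_1y_1+\mu_2y_2\quad\text{if }\mu_1>0\ge\mu_2,\tag{5}$$

and this state has the same sign as $y_1$. Furthermore, $G_\chi b_i=y_i$ for $i=1,2$ and all $\chi\in\Theta(y_1)$.

Write $\chi^{[\vartheta]}:=\mathbb 1_{D_0}+\vartheta\mathbb 1_Z$ and fix $\sigma_0$ in the interior of $I$. For small $s>0$, set

$$g:=\mathcal B^*G_{\chi^{[1/2]}}(y_0^d-sy_1),\qquad\mathsf A:=\frac1{\sigma_0s}\Big(\frac{gg^T}{g_1}+e_2e_2^T+e_3e_3^T\Big).$$

As $s\to0$, we have $g_1\to\langle y_0^d,y_1\rangle_{L^2}>0$, and the matrix in parentheses has a positive definite limit. Hence the smallest eigenvalue of $\mathsf A$ tends to infinity, whereas $\|se_1\|_{\mathsf A}^2=sg_1/\sigma_0\to0$.

Since $\|y(\mu)\|_{L^\infty}\le C|\mu|$, we can fix $s$ so small that, for all $y^d$ near $y_0^d$,

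$$\sigma_-\|\mu\|_{\mathsf A}^2\le\|y^d\|_{L^2}^2\quad\Longrightarrow\quad y(\mu)\le y^d/2.$$

Thus Lemma 4.3 applies. For $y^d=y_0^d$, the identity $\sigma_0\mathsf A(se_1)=g$ shows that $\chi^{[1/2]}$ is a multiplier for $(se_1,\sigma_0)$.

*Step 2: The value $\sigma^*$.* Let $\mathsf H\in\mathbb R^{2\times2}$ be the $L^2$-Gram matrix of $y_1,y_2$. Let $\mathsf A'$ be the upper left $2\times2$ block of $\mathsf A$, and put $\mathsf c_i:=\langle y^d,y_i\rangle_{L^2}$. For controls as in (5), the first two components of the equation in (4) do not depend on $\chi$. They read

$$(\mu_1,\mu_2)^T=\nu(\sigma):=(\mathsf H+\sigma\mathsf A')^{-1}\mathsf c.\tag{6}$$

For $y^d=y_0^d$, we have $\nu(\sigma_0)=se_1$ and $\nu'(\sigma_0)=-s(\mathsf H+\sigma_0\mathsf A')^{-1}\mathsf A'e_1$. If $\nu_2'(\sigma_0)$ vanished, then $\mathsf A'e_1$, and therefore $\mathsf He_1$, would be a multiple of $\mathsf c$. This is impossible, because both entries of $\mathsf c$ are positive, while $\mathsf H_{11}>0>\mathsf H_{21}$.

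For $y^d$ near $y_0^d$, the implicit function theorem now provides $(\sigma^*,s^*)$ near $(\sigma_0,s)$ with

$$\nu(\sigma^*)=s^*e_1,\qquad\nu_2'(\sigma^*)\ne0.$$

Put $\mu^*:=(s^*,0,0)$ and $y^*:=s^*y_1$. For $y^d$ close enough to $y_0^d$, we have $y^d-y^*\in\mathcal Y_+$. An element $\chi\in\Theta(y_1)$ is a multiplier for $(\mu^*,\sigma^*)$ if and only if

$$\Lambda(\chi):=\int_\Omega G_\chi(y^d-y^*)\,\mathrm dx-\sigma^*(\mathsf A\mu^*)_3=0.\tag{7}$$

The resolvent identity gives

$$\Lambda(\chi)-\Lambda(\tilde\chi)=\int_\Omega(\tilde\chi-\chi)\,G_\chi(y^d-y^*)\,G_{\tilde\chi}1\,\mathrm dx>0\quad\text{if }\chi\le\tilde\chi,\ \chi\ne\tilde\chi.\tag{8}$$

Hence $\Lambda(\chi^{[0]})>0>\Lambda(\chi^{[1]})$ for $y^d=y_0^d$, and by continuity for all nearby $y^d$. Some $\chi^{[\vartheta]}$ with $0<\vartheta<1$ is therefore a multiplier. This proves $\mu^*=\bar\mu(\sigma^*)$ and Part 3).

*Step 3: The values $\sigma_k$.* By Lemma 2.1-4), weak-$*$ limits of multipliers as $\sigma\to\sigma^*$ are multipliers for $(\mu^*,\sigma^*)$. Since $\chi^{[0]}$ and $\chi^{[1]}$ are not multipliers, we obtain:

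(∗) For $\sigma$ near $\sigma^*$, the optimal state is neither a.e. positive on $Z$ nor a.e. negative on $Z$.

Suppose that $\bar\mu_2(\sigma)\le0$ for all $\sigma$ near $\sigma^*$. By (5) and Lemma 2.1-1), the optimal state has the sign of $\bar\mu_3(\sigma)$ on $Z$. So (∗) forces $\bar\mu_3(\sigma)=0$, and (6) holds. This is a contradiction, because $\nu_2$ changes sign at $\sigma^*$.

Consequently, the function $\bar\mu_2/\bar\mu_1$, which is continuous near $\sigma^*$ and vanishes there, is positive at points arbitrarily close to $\sigma^*$. The intermediate value theorem yields $\sigma_k\to\sigma^*$ such that, for all large $k$,

$$\bar\mu(\sigma_k)=s_k(1,t_k,\bar\varepsilon_k)\quad\text{with }s_k>0,\ \bar\varepsilon_k\in\mathbb R.$$

*Step 4: Proof of Part 1).* We have

$$y_1+t_ky_2=\mathcal S\Big(\mathcal B(1,t_k,0)+\sum_{j\ge k}(t_k-\tau_j)\phi_j\Big).$$

The left-hand side vanishes on $Z$, and the sum is nonnegative and nonzero. If $\bar\varepsilon_k\le0$, Lemma 2.1-1) gives $y(1,t_k,\bar\varepsilon_k)<0$ a.e. on $Z$. Hence (∗) implies $\bar\varepsilon_k>0$ for large $k$.

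The continuous function $\mathcal B(1,t_k,\bar\varepsilon_k)$ equals $\bar\varepsilon_k$ on $Z$, which includes the boundaries of all balls of the construction. Inside each ball it is real analytic. It is therefore nonzero a.e. On the other hand, a state $y\in H^2_{\rm loc}(\Omega)$ satisfies $-\Delta y+y^+=0$ a.e. on $\{y=0\}$. So the zero set of the optimal state is a null set. Its multiplier must then be $\chi(\bar\mu(\sigma_k))$, and (1) holds.

*Step 5: Proof of Part 2).* Every accumulation point has the stated form by Lemma 2.1-4) and the compactness of $\Theta$.

Conversely, let $\chi$ be a multiplier for $(\mu^*,\sigma^*)$. By Proposition 4.2, $\chi(1,t_k,\varepsilon_k)\overset*\rightharpoonup\chi$ along a subsequence. The state is increasing in the third control. Thus, for each $k$, the function $\chi(\bar\mu(\sigma_k))=\chi(1,t_k,\bar\varepsilon_k)$ lies either a.e. above or a.e. below $\chi(1,t_k,\varepsilon_k)$.

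Pass to a further subsequence on which the same alternative holds and $\chi(\bar\mu(\sigma_k))\overset*\rightharpoonup\tilde\chi$. Then $\chi$ and $\tilde\chi$ are ordered, and both satisfy (7). By (8), they coincide. Lemma 2.1-4) gives $q(\bar\mu(\sigma_k))\to G_\chi(y^*-y^d)$ along this subsequence. □

### 4.3 The Lower Bound

**Theorem 4.5.** *In the situation of Theorem 4.4, the set $\mathcal M_{\rm opt}:=\{q(\bar\mu(\sigma_k))\}_k$ satisfies*

$$c\,\ell^{-1/d}\le d_\ell(\mathcal M_{\rm opt},2^\ell)\le d_\ell(\mathcal M)\le C\ell^{-1/d}\quad\text{for all }\ell\ge1.$$

*Proof.* Only the first inequality remains to be shown. Passing to the closure does not change widths.

*Step 1: A large subset of the closure.* Let $\chi^*$ be the multiplier from Theorem 4.4-3), and put $q^*:=G_{\chi^*}(y^*-y^d)$ and $w^*:=G_{\chi^*}1$. Then $q^*\le-\gamma w^*$ for some $\gamma>0$. Choose disjoint compact sets $Z',Z''\subset Z$ of positive measure. We claim that, for some $r>0$,

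$$q^*+G_{\chi^*}g\in\overline{\mathcal M_{\rm opt}}\quad\text{whenever }|g|\le r\mathbb 1_{Z'\cup Z''}\text{ and }\langle g,w^*\rangle_{L^2}=0.\tag{9}$$

For $r\le\gamma/2$, the function $q:=q^*+G_{\chi^*}g$ satisfies $q\le-\gamma w^*/2$. It is thus uniformly bounded away from zero on $Z'\cup Z''$. Since $0<\vartheta<1$, the function $\chi:=\chi^*-g/q$ belongs to $\Theta(y^*)$ if $r$ is small. Substitution shows that $q=G_\chi(y^*-y^d)$. Moreover, $\int_\Omega q\,\mathrm dx=\int_\Omega q^*\,\mathrm dx$, so $\chi$ satisfies (7). Theorem 4.4-2) gives (9).

*Step 2: A discrete cube.* Consider a grid of small width $\rho$. At most $C\rho^{-d}$ of its cubes meet $Z'$, so at least $c\rho^{-d}$ of them satisfy $|Q\cap Z'|\ge c\rho^d$. One residue class modulo three contains a fraction $3^{-d}$ of these. Taking $\rho:=c_0\ell^{-1/d}$ with $c_0$ small, we obtain $M:=12\ell$ such cubes $Q_i$ whose concentric doubles are disjoint and contained in $\Omega\setminus Z''$.

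For $\xi\in\{\pm1\}^M$, define

$$g_\xi:=\alpha\sum_{i=1}^M\frac{\xi_i\rho^d}{|Q_i\cap Z'|}\mathbb 1_{Q_i\cap Z'}+\lambda_\xi\mathbb 1_{Z''},\qquad q_\xi:=q^*+G_{\chi^*}g_\xi,$$

where $\lambda_\xi$ is determined by $\langle g_\xi,w^*\rangle_{L^2}=0$. Then $|g_\xi|\le C\alpha$. For a small $\alpha>0$ independent of $\ell$, (9) shows that all $q_\xi$ lie in $\overline{\mathcal M_{\rm opt}}$.

Let $\varphi_i$ be a cutoff function that equals one on $Q_i$, is supported in its double, and satisfies $|\nabla\varphi_i|\le C/\rho$. The map $Tv:=(\langle-\Delta v+\chi^*v,\varphi_i\rangle)_{i\le M}$ satisfies

$$\|T\|_{V\to\mathbb R^M}\le C\rho^{d/2-1},\qquad T(q_\xi-q^*)=\alpha\rho^d\xi.\tag{10}$$

*Step 3: A vertex far from all spaces.* Let $W_1,\dots,W_{2^\ell}$ have dimension at most $\ell$. Let $P_j$ be the orthogonal projection onto $T(W_j+\mathbb Rq^*)$, which has rank at most $2\ell$. We use a standard Gaussian comparison. For uniformly distributed $\xi$ and an independent standard Gaussian vector $\zeta$,

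$$\mathbb E\,e^{|P_j\xi|^2/4}=\mathbb E\,e^{\xi\cdot P_j\zeta/\sqrt2}\le\mathbb E\,e^{|P_j\zeta|^2/4}\le2^\ell.$$

The probability that $|P_j\xi|^2\ge M/2$ for some $j$ is thus at most $4^\ell e^{-3\ell/2}<1$. Hence some $\xi$ satisfies $|\xi-P_j\xi|^2\ge6\ell$ for all $j$. By (10),

$$\min_j\operatorname{dist}_V(q_\xi,W_j)\ge c\rho^{1+d/2}\ell^{1/2}\ge c\,\ell^{-1/d}.\qquad\square$$

The lower bound also excludes better mesh-independent rates after discretization.

**Corollary 4.6.** *In the situation of Theorem 4.4, let $V_h\subset V$ be finite-dimensional spaces with $\operatorname{dist}_V(v,V_h)\to0$ for all $v\in V$. Let $\mathcal M_h$ be the set of adjoint states for $\mu\in\mathcal P$ obtained by Galerkin discretization of both equations with exact integration. Then*

$$\liminf_{h\to0}d_\ell(\mathcal M_h,2^\ell)\ge c\,\ell^{-1/d}\quad\text{for all }\ell\ge1.$$

*Proof.* Fix $\mu=\bar\mu(\sigma_k)$. Céa's lemma for strongly monotone Lipschitz operators gives $y_h(\mu)\to y(\mu)$. Since $y(\mu)\ne0$ a.e., the indicator functions converge in measure. Lemma 2.1-4) and Céa's lemma then give $q_h(\mu)\to q(\mu)$. By (2), the bounded set $\mathcal M_{\rm opt}$ is relatively compact. Hence $\sup_{v\in\mathcal M_{\rm opt}}\operatorname{dist}_V(v,\mathcal M_h)\to0$, and Theorem 4.5 applies. □

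**Remark 4.7.**

1) Smoothness cannot be replaced by analyticity in Theorem 4.5 for linearly independent $b_i$. If they are real analytic in $\Omega$, the argument in Step 4 of the proof of Theorem 4.4 shows that $y(\mu)\ne0$ a.e. for $\mu\ne0$. Then $\chi(\cdot)$ is continuous in measure on $\partial\mathcal P$, and Lemma 2.2 gives $d_\ell(\mathcal M)=o(\ell^{-1/d})$.

2) For $\sigma=\sigma^*$, system (1) has no solution. By Lemma 4.3, the only candidate is $\mu^*$, and $\chi(\mu^*)=\chi^{[0]}$ is not a multiplier. The solvability statement quoted in [1, Section 3] therefore does not hold for all finite-dimensional control operators.

## 5 Conclusion

We have determined the worst-case exponent for the linear approximation of the adjoint states of (P) in every space dimension. It is $1/d+1/2$ for two controls and $1/d$ for three or more. In the latter case, smooth control functions, unique global minimizers, a Lipschitz regularization path and exponentially many local bases together do not guarantee a better rate than $\ell^{-1/d}$.

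The control operator in the lower bound is specially constructed, so the result does not predict the behavior of typical data. It shows that a faster uniform a-priori rate for offline/online reduction of (1) requires further assumptions once $p\ge3$. The adaptive method [1, Algorithm 3], which builds a space for one problem at a time, is not subject to this bound.
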